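\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,cite}
\newcommand{\E}{\mathbf{E}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\F}{\mathbb{F}_2}

\begin{document}
\title{A Short Proof of the Coding Theorem for Bernoulli Generator Matrix Codes over BIOS Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Zhu and Ma proved that Bernoulli generator matrix codes~(BGMCs) of any fixed density in $(0,1/2]$ transmit a Bernoulli source over a memoryless binary-input output-symmetric~(BIOS) channel with vanishing frame-error rate~(FER) at every rate below the source-channel limit. We give a short, self-contained proof of their theorem. Each candidate message receives a score proportional to its posterior probability. The score of the true message grows exponentially by the law of large numbers. A two-by-two computation shows that the expected total score of the distant candidates grows more slowly, and the Bhattacharyya bound removes the polynomially many nearby candidates. The proof needs no typical sets, list decoding, error exponents or reduction to the all-zero codeword. The same inequality shows that, for $k$ source bits, the density may decrease to an explicit multiple of $(\log k)/k$. The multiple is optimal for erasure channels when the source has positive conditional entropy.
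\end{abstract}

\section{Introduction}
Random linear codes with uniformly distributed generator matrices achieve the capacity of binary-input output-symmetric~(BIOS) channels~\cite{Elias,Gallager68}. The classical argument relies on the pairwise independence of codewords. This property is lost for Bernoulli generator matrix codes~(BGMCs), whose matrix entries equal one with a probability $\rho$ that may be small: messages that differ in a few bits have strongly correlated codewords.

Makhdoumi Kakhaki \emph{et al.}~\cite{Kakhaki} showed that non-systematic codes of this kind still achieve the capacity of the binary symmetric and erasure channels. Cai \emph{et al.}~\cite{Cai} treated systematic codes over BIOS channels under the bit-error criterion. Wang, Zhu and Ma~\cite[Theorem~2]{WZM} obtained vanishing frame-error rate~(FER) in a model that covers channel coding, source coding and joint source-channel coding~(JSCC). Their proof forms a list of typical messages, reduces to the all-zero codeword, and bounds the error within the list through a Gallager-type ``partial error exponent''. Positivity of this exponent comes from its derivative, a ``partial mutual information''. The later proofs for BGMCs~\cite{WMM} and for a related ensemble~\cite{WM} also rest on these two functions.

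In this paper, we prove the full theorem of~\cite{WZM} from Markov's inequality and the weak law of large numbers. We divide the likelihood of each candidate by the output distribution of a uniform channel input and weight it by the probability of the candidate given the noisy systematic bits. The correlation between two codewords then changes the \emph{unconditional mean} of this score by a factor of at most $1+(1-2\rho)^\omega$ per channel use, where $\omega$ is the distance between the messages. This one computation replaces the exponent analysis for distant candidates. Since the weights sum to one, it also replaces the typical list and the estimate of its size.

The other ingredients are known. Thresholding the information density goes back to Shannon~\cite{Shannon57}; see~\cite{KV} for JSCC versions. The closest proof in method is that of Lomnitz and Feder~\cite{LF}, who derive the channel coding theorem for independent codewords from Markov's inequality and the law of large numbers. We keep the separation of low and high message weights used in~\cite{Kakhaki,WZM}. Miller and Burshtein~\cite{MB} had earlier separated codeword weights for low-density parity-check~(LDPC) codes, combining a union bound with the bound of Shulman and Feder~\cite{SF}. Liu and Effros~\cite{LE} account for codeword dependence by a multiplicative penalty in a finite-length bound for LDPC codes. The Bhattacharyya bound is standard~\cite[Chapter~5]{Gallager68}. None of these results is invoked without proof.

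Section~\ref{sec2} gives the model and the theorem, and Section~\ref{sec3} contains the entire proof. Section~\ref{sec4}, which that proof does not need, extends the result to vanishing densities. Section~\ref{sec5} concludes.

Throughout, logarithms are natural, vectors are boldface, and $|\bm d|$ is the Hamming weight of $\bm d$. Binary vectors and matrices are over $\F$. For a continuous output alphabet, sums over $y$ are to be read as integrals.

\section{System Model and Problem Statement}
\label{sec2}
\subsection{Systematic Linear Codes}
The source $\bm U\in\F^k$ has independent and identically distributed~(i.i.d.) bits, with any bias. These systematic bits pass through a memoryless channel~1 with output $\bm V$, so the pairs $(U_i,V_i)$ are i.i.d. We write $P(\bm u|\bm v)=\prod_iP(u_i|v_i)$ for the conditional law of the source. We assume $H(U|V)>0$, since otherwise $\bm V$ already determines $\bm U$.

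The parity-check bits $\bm X=\bm U\G\in\F^m$ pass through an independent memoryless channel~2, with transition law $W(y|x)$ and output $\bm Y$. This channel is BIOS: $W(y|1)=W(\pi(y)|0)$ for an involution $\pi$ of the output alphabet, measure-preserving in the continuous case. Define
\begin{equation}
Q(y)=\frac{W(y|0)+W(y|1)}{2},\qquad Z=\sum_y\sqrt{W(y|0)W(y|1)},
\end{equation}
and discard the outputs with $Q(y)=0$. Since $Q(\pi(y))=Q(y)$, the law of $\log[W(Y|X)/Q(Y)]$ given $X=x$ is the same for both values of $x$. Its mean is the capacity $C=\max_{P_X}I(X;Y)$. If $C>0$, the two output laws differ, so $Z<1$ by the Cauchy--Schwarz inequality.

\emph{BGMC ensemble:} The entries of the $k\times m$ matrix $\G$ are i.i.d., independent of $(\bm U,\bm V)$, and equal to one with probability $\rho\in(0,1/2]$.

The receiver knows $\G$ and outputs the maximum a posteriori~(MAP) estimate $\hat{\bm U}$ from $(\bm V,\bm Y)$, breaking ties arbitrarily. The FER of a matrix is $\Pr\{\hat{\bm U}\ne\bm U\mid\G\}$, and $\overline{\rm FER}$ denotes its average over the ensemble.

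\subsection{The Coding Theorem}
The following is~\cite[Theorem~2]{WZM}, together with the ensemble statement established by its proof. The case $\rho=1/2$ is~\cite[Theorem~1]{WZM}.

\emph{Theorem 1:} In the above model, fix $0<\rho\le1/2$. If $k,m\to\infty$ with $k/m\to r$ and $0<r<C/H(U|V)$, then $\overline{\rm FER}\to0$. In particular, let $X$ be any Bernoulli input, $0\le r<I(X;Y)/H(U|V)$ and $\epsilon>0$. Then for every sufficiently large $k$ there is a matrix $\G$ with $k/m\ge r$ whose FER is at most $\epsilon$.

\emph{Remarks:}
\begin{itemize}
\item By Markov's inequality, a matrix drawn from the ensemble has FER at most $\epsilon$ with probability tending to one. The matrix can therefore be chosen with its fraction of ones arbitrarily close to $\rho$.
\item Channel coding is the case of a uniform source and two identical channels. JSCC is the case of a constant $\bm V$. If channel~2 is in addition noiseless, we obtain source coding.
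\end{itemize}

\section{Coding Theorem for BGMCs}
\label{sec3}
\subsection{Scores and Their Moments}
Put $\lambda=1-2\rho\in[0,1)$. If $\bm d\in\F^k$ has weight $\omega\ge1$, then $(\bm d\G)_j$ is a sum of $\omega$ independent entries of $\G$, so $\E[(-1)^{(\bm d\G)_j}]=\lambda^\omega$. This gives the familiar formula~\cite{Gallager62}
\begin{equation}
\rho_\omega\triangleq\Pr\{(\bm d\G)_j=1\}=\frac{1-\lambda^\omega}{2}\ge\rho.
\label{parity}
\end{equation}
For each $\bm d\in\F^k$, define the \emph{score} of the candidate $\bm U+\bm d$ by
\begin{equation}
S_{\bm d}=P(\bm U+\bm d|\bm V)\prod_{j=0}^{m-1}\frac{W\big(Y_j\,|\,X_j+(\bm d\G)_j\big)}{Q(Y_j)}.
\end{equation}
The scores are proportional to the posterior probabilities, and $S_{\bm0}>0$ almost surely. Hence the decoder can err only if $S_{\bm d}\ge S_{\bm0}$ for some $\bm d\ne\bm0$.

\emph{Lemma 1:} For every $\bm d$ of weight $\omega\ge1$,
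\begin{align}
\E[S_{\bm d}]&\le(1+\lambda^\omega)^m\,\E[P(\bm U+\bm d|\bm V)],\label{far}\\
\E\Big[\sqrt{S_{\bm d}/S_{\bm0}}\Big]&\le\big(1-(1-Z)\rho_\omega\big)^m.\label{near}
\end{align}

\emph{Proof:} Condition on $(\bm U,\bm V)$. The $m$ pairs consisting of the $j$-th column of $\G$ and the output $Y_j$ are then i.i.d., so both expectations factor over $j$. The $j$-th column determines the bits $x=X_j$ and $x'=X_j+(\bm d\G)_j$, which differ with probability $\rho_\omega$. Given the column, $Y_j$ has law $W(\cdot|x)$.

Given the column, the $j$-th factor of $S_{\bm d}$ has mean
\begin{equation*}
a(x,x')=\sum_y\frac{W(y|x)W(y|x')}{Q(y)}.
\end{equation*}
Let $b=a(0,1)=a(1,0)\ge0$. The definition of $Q$ gives $a(x,0)+a(x,1)=2$, so $a(0,0)=a(1,1)=2-b$. Averaging over the column yields
\begin{equation*}
(1-\rho_\omega)(2-b)+\rho_\omega b=1+(1-b)\lambda^\omega\le1+\lambda^\omega,
\end{equation*}
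which proves~\eqref{far}.

The $j$-th factor of $\sqrt{S_{\bm d}/S_{\bm0}}$ is $\sqrt{W(Y_j|x')/W(Y_j|x)}$. Given the column, its mean is $1$ if $x=x'$ and $Z$ otherwise, which averages to $1-(1-Z)\rho_\omega$. The remaining factor is $\sqrt{P(\bm U+\bm d|\bm V)/P(\bm U|\bm V)}$. Its mean given $\bm V$ is $\sum_{\bm u}\sqrt{P(\bm u|\bm V)P(\bm u+\bm d|\bm V)}$, which is at most $1$ by the Cauchy--Schwarz inequality. This proves~\eqref{near}.\hfill$\square$

\subsection{Proof of the Coding Theorem}
\emph{Proof of Theorem 1:} Let $\delta=(C-rH(U|V))/2>0$, and fix a positive integer $T$ with $\lambda^T<\delta$. By the symmetry of channel~2, the variables $\log[W(Y_j|X_j)/Q(Y_j)]$ are i.i.d.\ with mean $C$, whatever the value of $\bm X$. The weak law of large numbers gives
\begin{equation}
\frac{\log S_{\bm0}}{m}=\frac1m\sum_{i=0}^{k-1}\log P(U_i|V_i)+\frac1m\sum_{j=0}^{m-1}\log\frac{W(Y_j|X_j)}{Q(Y_j)}\longrightarrow2\delta
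\label{lln}
\end{equation}
in probability. If the decoder errs while $S_{\bm0}\ge e^{\delta m}$, then $S_{\bm d}\ge S_{\bm0}\ge e^{\delta m}$ for some $\bm d\ne\bm0$. Therefore
\begin{align}
\overline{\rm FER}
&\le\Pr\{S_{\bm0}<e^{\delta m}\}+\sum_{0<|\bm d|\le T}\Pr\{S_{\bm d}\ge S_{\bm0}\}+\sum_{|\bm d|>T}\Pr\{S_{\bm d}\ge e^{\delta m}\}\notag\\
&\le\Pr\{S_{\bm0}<e^{\delta m}\}+\sum_{\omega=1}^{T}\binom k\omega e^{-m(1-Z)\rho_\omega}+e^{-m(\delta-\lambda^T)}.
\label{main}
\end{align}
The second line uses Markov's inequality, with~\eqref{near} in the first sum and~\eqref{far} in the second, together with $1+t\le e^t$ and $\sum_{\bm d}P(\bm U+\bm d|\bm V)=1$.

The first term of~\eqref{main} tends to zero by~\eqref{lln}. The second is at most $Tk^Te^{-m(1-Z)\rho}$, which tends to zero. The third tends to zero by the choice of $T$. Hence $\overline{\rm FER}\to0$.

For the last assertion, we may increase $r$ slightly so that $r>0$. Since $I(X;Y)\le C$, the first assertion applies with $m=\lfloor k/r\rfloor$, and some matrix has FER no larger than the average.\hfill$\square$

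\emph{Remark:} Symmetry was used only for~\eqref{lln}. The first assertion of Theorem~1 holds for any memoryless binary-input channel~2 if $C$ is replaced by the mutual information under a uniform input. Indeed, given $\bm U$, the pairs $(X_j,Y_j)$ are i.i.d.\ with $\Pr\{X_j=1\mid\bm U\}=(1-\lambda^{|\bm U|})/2$, which tends to $1/2$ in probability. The variables $\log[W(Y_j|X_j)/Q(Y_j)]$ have uniformly bounded conditional second moments, because $t\log^2t$ is bounded on $(0,2]$. Chebyshev's inequality then gives~\eqref{lln}.

\section{Generator Matrices of Vanishing Density}
\label{sec4}
The bound~\eqref{main} is valid for all $k$, $m$, $\rho$ and $T$, and for a BIOS channel its first term does not depend on $\rho$. It therefore also applies when the density decreases with the length. The relevant quantity is the expected row weight $m\rho$.

\emph{Theorem 2:} In the model of Section~\ref{sec2}, let $k,m\to\infty$ with $k/m\to r$ and $0<r<C/H(U|V)$. Let $\rho\in(0,1/2]$ depend on the length, and fix $\epsilon>0$.
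\begin{enumerate}
\item If $m\rho(1-Z)\ge(1+\epsilon)\log k$, then $\overline{\rm FER}\to0$.
\item If channel~2 is a binary erasure channel and $m\rho(1-Z)\le(1-\epsilon)\log k$, then $\overline{\rm FER}\to1$.
\end{enumerate}

\emph{Proof:} 1) Keep $\delta$ as above, choose $A>0$ with $e^{-2A}<\delta$, and take $T=\lceil A/\rho\rceil$ in~\eqref{main}. Then $\lambda^T\le e^{-2A}$, so the first and third terms tend to zero. For the second term, $\lambda^\omega\le e^{-2\rho\omega}\le1/(1+2\rho\omega)$ gives
\begin{equation*}
\rho_\omega\ge\frac{\rho\omega}{1+2\rho\omega}.
\end{equation*}
If $\rho\omega\le\epsilon/4$, the summand of index $\omega$ is at most
\begin{equation*}
k^{\omega}\,k^{-\omega(1+\epsilon)/(1+\epsilon/2)}=k^{-\omega\epsilon/(2+\epsilon)},
\end{equation*}
and the sum of these bounds over $\omega\ge1$ tends to zero. For the other indices, $\rho_\omega\ge\epsilon/(4+2\epsilon)$. Since $k\rho\to\infty$, we have $T=o(k)$, and hence $\sum_{\omega\le T}\binom k\omega\le(ek/T)^T=e^{o(k)}$. These indices thus contribute at most $e^{o(k)-m(1-Z)\epsilon/(4+2\epsilon)}$, which tends to zero.

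2) Here $Z$ is the erasure probability, and $\rho\to0$. The number $N$ of unerased positions satisfies $N/m\to1-Z$ in probability. Let $J$ count the rows of $\G$ that vanish on all unerased positions. Given the erasure pattern, $J$ is binomial with mean $k(1-\rho)^N$, and this mean exceeds $k^{\epsilon/2}$ with probability tending to one. Hence $J\to\infty$ in probability.

Given $\G$ and the erasure pattern, the $J$ corresponding source bits have no effect on $\bm Y$. Their posterior law is therefore the product of the laws $P(\cdot|V_i)$. All of them are decoded correctly with probability at most $q^J$, where $q=\E[\max_uP(u|V)]$. As $H(U|V)>0$, we have $q<1$, so $\E[q^J]\to0$.\hfill$\square$

\emph{Remark:} Take a uniform source, a constant $\bm V$, a binary symmetric channel, and $\rho=m^{-\gamma}$ with $0<\gamma<1$. Part~1 then gives, at every rate below capacity, the statement of~\cite[Conjecture~1]{Kakhaki}. The decoder of~\cite{Kakhaki} samples from the posterior. Its success probability is $\E\big[\sum_{\bm u}\Pr\{\bm U=\bm u\mid\bm Y,\G\}^2\big]\ge(1-\overline{\rm FER})^2$, so it also tends to one. For channel coding over the erasure channel, densities of order $(\log k)/k$ were already treated in~\cite[Theorem~5]{Kakhaki}.

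\section{Conclusions}
\label{sec5}
The coding theorem of Wang, Zhu and Ma follows from two single-letter expectations, a union bound and the weak law of large numbers. Of the original argument, only the parity formula~\eqref{parity} and the separation of low and high weights remain. The resulting inequality~\eqref{main} also shows that, over a BIOS channel, an expected row weight of $(1+\epsilon)(\log k)/(1-Z)$ suffices at every fixed positive rate below the source-channel limit. These results concern MAP decoding and do not address its complexity.

\end{document}
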